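\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\gsw}{\mathcal{G}_\sigma\mathcal{SW}_2}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Gradient Flow Theorem for the\\ Gaussian-Smoothed Sliced Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The private generative model of Sebag et al.\ rests on a gradient flow theorem: the Gaussian-smoothed sliced Wasserstein cost, regularized by entropy, has a minimizing movement scheme whose densities solve a continuity equation. We give a short proof. It starts from the observation that a smoothed one-dimensional transport map moves no point farther than the diameter of the domain. This gives one inequality, which replaces the two first-variation formulas of the original argument and makes its $\mathrm L^\infty$ regularity estimates unnecessary. The proof allows any target, any initial measure and any radius, and it gives convergence of the whole scheme to a unique limit. It also corrects the formula for the drift, in which the Kantorovich potential must itself be convolved with the Gaussian. A counterexample shows that this correction is necessary.
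\end{abstract}

\section{Introduction}

A generative model can protect its training data by seeing them only through noisy measurements. \citet{RR21} apply this principle to the sliced Wasserstein distance, by adding Gaussian noise to every one-dimensional projection. \citet{Sebag} generate samples by following the gradient flow of the resulting cost $\gsw$ for the problem
\begin{equation}\label{eq:problem}
\min_{\mu\in\cP(\Omega)}\ \cF(\mu),\qquad \cF(\mu)=\tfrac12\gsw^2(\mu,\nu)+\lambda\cH(\mu),
\end{equation}
where $\nu$ is the data distribution and $\cH$ is the negative entropy. Their main result, Theorem~1, states that the implicit Euler scheme for $\cF$ has a limit, that the limit has densities, and that these solve a continuity equation.

Their proof is modeled on the unsmoothed theory \citep{Bonnotte,Liutkus}. It computes two kinds of first variation, derives positivity and an $\mathrm L^\infty$ bound for each Euler step, extracts a convergent subsequence, and passes to the limit term by term. Several of these stages are carried out by reference to the earlier proofs. The smoothing appears there as a complication, although one expects it to help. This suggests a question:

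\emph{Can the smoothing itself supply all the regularity that the proof needs?}

We show that it can. The smoothed transport maps have bounded displacement, so the drift is Lipschitz in space, uniformly over all probability measures on $\Omega$. Weak duality then bounds the cost from below by its tangent, up to a quadratic error. That inequality gives both the convergence of the scheme and the equation for its limit.

The drift printed by \citet{Sebag} has to be corrected. Apart from a sign and the order of two distribution functions, it lacks a convolution with the Gaussian. We prove every assertion of their theorem with the corrected drift, under weaker hypotheses. We also prove that the equation is false without the convolution, whichever sign and order are chosen.

\textbf{Notations.}
We fix $r,\sigma,\lambda>0$ and set $\Omega=\overline B(0,r)\subset\R^d$ and $L=2r/\sigma$. The Borel probability measures on $\Omega$ form the set $\cP(\Omega)$, and $X\sim\mu$ means that $X$ has law $\mu$. We write $\xi_\sigma$ for both the law $\mathcal N(0,\sigma^2)$ and its density, and $\Phi$ for its cumulative distribution function (CDF). The CDF of a measure $\alpha$ on $\R$ is $F_\alpha$. The uniform probability on $\Sph$ is $\mathrm d\theta$. Our test functions form the class $\cT$ of all $\varphi\in C^\infty(\R^d)$ such that $\ip{\nabla\varphi(x)}{x}=0$ on $\partial\Omega$.

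\section{Background and Related Work}

\subsection{Smoothed Sliced Wasserstein Distance}

The squared Wasserstein distance $\W^2(\mu,\eta)$ is the infimum of $\E|X-Y|^2$ over $X\sim\mu$ and $Y\sim\eta$. A pair attaining it is called optimal. For $\mu\in\cP(\Omega)$ and $\theta\in\Sph$, let $\mu^\theta$ be the law of $\ip X\theta+Z$, where $X\sim\mu$ and $Z\sim\xi_\sigma$ are independent. Given a target $\nu\in\cP(\Omega)$, the first term of \eqref{eq:problem} is
\[
G(\mu)=\tfrac12\gsw^2(\mu,\nu)=\tfrac12\int_{\Sph}\W^2(\mu^\theta,\nu^\theta)\dd\theta .
\]
The CDFs of $\mu^\theta$ and $\nu^\theta$ are increasing homeomorphisms from $\R$ onto $(0,1)$. We can therefore define
\begin{equation}\label{eq:T}
T_{\mu,\theta}=F_{\nu^\theta}^{-1}\circ F_{\mu^\theta},\qquad
\psi_{\mu,\theta}(z)=\int_0^z\bigl(y-T_{\mu,\theta}(y)\bigr)\dd y .
\end{equation}
The map $T_{\mu,\theta}$ is an increasing homeomorphism of $\R$ that sends $\mu^\theta$ to $\nu^\theta$, and $\psi_{\mu,\theta}$ is the associated Kantorovich potential.

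Two of our observations have precedents. \citet{Zimmermann} uses the bounded displacement of the monotone map from a Gaussian to its convolution with a compactly supported measure, in a proof of logarithmic Sobolev inequalities. Potentials convolved with a Gaussian describe the first-order behavior of smoothed Wasserstein distances in \citet{Goldfeld}.

\subsection{Wasserstein Gradient Flows}

We set $\cH(\mu)=\int_\Omega\rho\log(|\Omega|\rho)\dd x$ if $\mu$ has a density $\rho$, and $\cH(\mu)=+\infty$ otherwise. The volume $|\Omega|$ only adds a constant to the usual negative entropy. It makes $\cH\geq0$, by Jensen's inequality, and hence $\cF\geq0$.

A \emph{discrete trajectory} with step $h>0$ starting at $\mu_0$ is given by
\begin{equation}\label{eq:jko}
\mu^h_0=\mu_0,\qquad
\mu^h_{k+1}\in\operatorname*{arg\,min}_{\eta\in\cP(\Omega)}\bigl\{2h\cF(\eta)+\W^2(\eta,\mu^h_k)\bigr\},\qquad
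\mu^h(t)=\mu^h_{\lfloor t/h\rfloor}.
\end{equation}
This is the scheme of \citet{JKO}. A pointwise limit of discrete trajectories as $h\to0$ is a \emph{minimizing movement scheme}. A limit along some sequence $h_n\to0$ is a \emph{generalized} minimizing movement scheme.

We import two textbook facts from optimal transport. Neither involves slicing, smoothing or a flow.
\begin{itemize}
\item[(F1)] The metric space $(\cP(\Omega),\W)$ is compact, its convergence is weak convergence, optimal pairs exist, and $\cH$ is lower semicontinuous \citep[Section~7.1 and Lemma~9.4.3]{AGS}.
\item[(F2)] Let $\mu,\eta_0,\eta_1\in\cP(\Omega)$ have finite entropy. There are random variables $X\sim\mu$, $Y_0\sim\eta_0$, $Y_1\sim\eta_1$ such that $(X,Y_0)$ and $(X,Y_1)$ are optimal and, for $s\in[0,1]$, the law $\eta_s$ of $(1-s)Y_0+sY_1$ satisfies $\cH(\eta_s)\leq(1-s)\cH(\eta_0)+s\cH(\eta_1)$. This is the convexity principle of \citet{McCann}, in the form of \citet[Proposition~9.3.9]{AGS}.
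\end{itemize}

Without smoothing, the flow was constructed by \citet{Bonnotte} for $\lambda=0$ and by \citet{Liutkus} for $\lambda>0$. Closest to our approach, \citet{CS26} deduce semiconvexity of the unsmoothed cost from a Lipschitz bound on its drift, and obtain uniqueness of its flow. Their main bound requires bounded densities and a condition on the target. \citet{CCL} follow a route through semiconvexity for entropic optimal transport. The convergence of \eqref{eq:jko} for functionals that are semiconvex along the curves in (F2) is due to \citet[Chapter~4]{AGS}, and \citet{Craig} gives another proof. We do not invoke that theorem. We use its method, which on a compact domain reduces to a brief computation that we give in full.

\section{Gradient Flow from a Tangent Inequality}

Section~\ref{sec:main} states the theorem and outlines its proof. Section~\ref{sec:drift} compares our drift with the printed one. Complete proofs are in Appendices~\ref{app:main} and~\ref{app:counter}.

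\subsection{Convergence of the Scheme and Continuity Equation}\label{sec:main}

\begin{theorem}\label{thm:flow}
Let $r,\sigma,\lambda>0$ and $\nu,\mu_0\in\cP(\Omega)$. Discrete trajectories exist for all $h>0$. As $h\to0$ they converge, uniformly on bounded time intervals, to a continuous curve $(\mu_t)_{t\geq0}$ that does not depend on the choice of minimizers. For every $t>0$ the measure $\mu_t$ has a density $\rho_t$, and
\begin{equation}\label{eq:pde}
\frac{\partial\rho_t}{\partial t}=-\operatorname{div}\bigl(v(\cdot,\mu_t)\rho_t\bigr)+\lambda\Delta\rho_t,
\end{equation}
with
\begin{equation}\label{eq:drift}
v(x,\mu)=-\int_{\Sph}(\psi_{\mu,\theta}'*\xi_\sigma)(\ip x\theta)\,\theta\dd\theta,
\qquad \psi_{\mu,\theta}'(z)=z-F_{\nu^\theta}^{-1}\circ F_{\mu^\theta}(z).
\end{equation}
The equation holds weakly, with initial value $\mu_0$ and no flux through $\partial\Omega$: for all $\varphi\in\cT$ and $t\geq0$,
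\begin{equation}\label{eq:weak}
\int\varphi\dd(\mu_t-\mu_0)=\int_0^tA_\varphi(\mu_s)\dd s,
\qquad A_\varphi(\mu):=\int\bigl(\ip{v(\cdot,\mu)}{\nabla\varphi}+\lambda\Delta\varphi\bigr)\dd\mu .
\end{equation}
If $\cH(\mu_0)<\infty$, then also $\W^2(\mu^h(t),\mu_t)\leq36\,\cF(\mu_0)\,e^{4Lt}h$ for $h\leq1/L$.
\end{theorem}

Everything specific to the smoothed distance is contained in the following proposition.

\begin{proposition}\label{prop:tangent}
The functional $G$ is continuous with values in $[0,2r^2]$, and $v$ is continuous on $\Omega\times\cP(\Omega)$. For all $\mu,\eta\in\cP(\Omega)$ and every pair $X\sim\mu$, $Y\sim\eta$, optimal or not,
\begin{equation}\label{eq:tangent}
G(\eta)\geq G(\mu)-\E\ip{v(X,\mu)}{Y-X}-\frac L2\,\E|Y-X|^2 .
\end{equation}
\end{proposition}

\begin{proof}[Proof sketch of Theorem~\ref{thm:flow}]
\textbf{(1)} Comparing CDFs gives $|\psi'_{\mu,\theta}|\leq2r$. Hence $\psi'_{\mu,\theta}*\xi_\sigma$ is $L$-Lipschitz, and weak duality gives \eqref{eq:tangent}.

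\textbf{(2)} We compare a minimizer in \eqref{eq:jko} with two competitors, using \eqref{eq:tangent} each time. Moving it along $\nabla\varphi$ gives a discrete form of \eqref{eq:weak}. Moving it toward another measure $\eta$ bounds the change in $\W^2(\cdot,\eta)$ during the step.

\textbf{(3)} By the second estimate and Gr\"onwall's lemma, the trajectories are Cauchy as $h\to0$. The first estimate passes to the limit because $A_\varphi$ is continuous.
\end{proof}

\citet{Sebag} assume that $\nu$ has a smooth positive density, that $r>\sqrt d$, and that $\rho_0$ is bounded. Theorem~\ref{thm:flow} needs none of this. Their statement asserts a minimizing movement scheme, whereas their appendix constructs a generalized one. We obtain the asserted full limit. The $\mathrm L^\infty$ estimate in their appendix is an intermediate step and not part of their theorem, and we neither use nor claim it.

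For a bounded initial density, the full limit is the only reason we need (F2). A generalized scheme solving \eqref{eq:weak} is obtained from Proposition~\ref{prop:tangent}, Lemma~\ref{lem:step}(a) and Steps~(1) and~(4) of Appendix~\ref{app:main}, with the usual Arzel\`a--Ascoli extraction.

\subsection{On the Form of the Drift}\label{sec:drift}

Consider the four fields
\begin{equation}\label{eq:printed}
\tilde v(x,\mu)=\pm\int_{\Sph}\bigl(\mathrm{Id}-T_{\mu,\theta}^{\pm1}\bigr)(\ip x\theta)\,\theta\dd\theta ,
\end{equation}
where the two signs are chosen independently. The drift printed in Theorem~1 of \citet{Sebag} has a plus sign in front and the exponent $-1$. Reversing both gives the conventions of \citet{Liutkus}. The remaining difference from \eqref{eq:drift} is the convolution. It is lost in the first-variation formulas of \citet{Sebag}, where the potential is integrated against a projected measure without its noise. No change of conventions compensates for it.

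\begin{proposition}\label{prop:counter}
Let $d\geq1$, $r>\sqrt d$ and $\sigma,\lambda>0$. There exist $\nu$ with a smooth, strictly positive density on $\Omega$, and $\mu_0$ with a bounded density supported in $\overline B(0,1)$, with the following property. If $v$ is replaced by any of the fields \eqref{eq:printed}, then no minimizing movement scheme starting at $\mu_0$, generalized or not, solves \eqref{eq:pde} in the sense of distributions.
\end{proposition}

The correction has a simple meaning for particles. Since $(\psi'*\xi_\sigma)(z)=\E\,\psi'(z+Z)$ for $Z\sim\xi_\sigma$, the displacement is to be evaluated at the noisy projection $\ip x\theta+Z$ and averaged over the noise.

\section{Conclusion}

On a ball, Gaussian smoothing makes the sliced Wasserstein drift uniformly Lipschitz. The resulting inequality \eqref{eq:tangent} is enough to construct the flow, identify its equation and bound the error of the implicit scheme, with no pointwise estimate on densities. The constant $L=2r/\sigma$ diverges as $\sigma\to0$, so the argument does not cover the unsmoothed flow.

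\subsubsection*{Broader Impact Statement}

This paper concerns only the gradient flow theorem. It makes no claim about the particle error bound or the privacy guarantees of \citet{Sebag}.

\appendix

\section{Proof of Theorem~\ref{thm:flow}}\label{app:main}

We prove the tangent inequality, apply it to one step of the scheme, and then let $h\to0$.

\begin{proof}[Proof of Proposition~\ref{prop:tangent}]
\emph{Bounded displacement.} For every $\mu\in\cP(\Omega)$, the value $F_{\mu^\theta}(z)=\int\Phi(z-\ip x\theta)\dd\mu(x)$ lies between $\Phi(z-r)$ and $\Phi(z+r)$. The same holds for $\nu$, so $F_{\nu^\theta}(z-2r)\leq F_{\mu^\theta}(z)\leq F_{\nu^\theta}(z+2r)$. This says that
\begin{equation}\label{eq:disp}
|\psi'_{\mu,\theta}(z)|=|z-T_{\mu,\theta}(z)|\leq2r .
\end{equation}
In particular $G\leq2r^2$. Define
\[
V_\mu(x)=\int_{\Sph}(\psi_{\mu,\theta}*\xi_\sigma)(\ip x\theta)\dd\theta .
\]
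Its gradient is $-v(\cdot,\mu)$, which is bounded by $2r$. This gradient is $L$-Lipschitz, because
\[
|(\psi'_{\mu,\theta}*\xi_\sigma)'|=|\psi'_{\mu,\theta}*\xi_\sigma'|\leq2r\|\xi_\sigma'\|_{\mathrm L^1}=\frac{2r}{\sigma}\sqrt{2/\pi}\leq L .
\]

\emph{Weak duality.} Write $\psi=\psi_{\mu,\theta}$ and $T=T_{\mu,\theta}$. For fixed $y$, the function $z\mapsto\frac12(z-y)^2-\psi(z)$ has the increasing derivative $T(z)-y$. It therefore attains its minimum $\chi(y)$ at $z=T^{-1}(y)$. Thus $\psi(z)+\chi(y)\leq\frac12(z-y)^2$, with equality when $y=T(z)$. By \eqref{eq:disp}, $\psi$ and $\chi$ grow at most linearly. Integrating the inequality against couplings of $\eta^\theta$ and $\nu^\theta$, and the equality against $\mu^\theta$, gives
\[
\tfrac12\W^2(\eta^\theta,\nu^\theta)\geq\int\psi\dd\eta^\theta+\int\chi\dd\nu^\theta,
\qquad
\tfrac12\W^2(\mu^\theta,\nu^\theta)\leq\int\psi\dd\mu^\theta+\int\chi\dd\nu^\theta .
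\]
Now $\int\psi\dd\eta^\theta=\int(\psi*\xi_\sigma)(\ip x\theta)\dd\eta(x)$, and likewise for $\mu$. Subtracting and averaging over $\theta$, we obtain
\[
G(\eta)-G(\mu)\geq\E\bigl[V_\mu(Y)-V_\mu(X)\bigr].
\]
Taylor's formula for $V_\mu$ turns this into \eqref{eq:tangent}.

\emph{Continuity.} The last display, used also with $\mu$ and $\eta$ exchanged, gives $|G(\eta)-G(\mu)|\leq2r\,\W(\mu,\eta)$. Next, $F_{\mu^\theta}(z)$ is jointly continuous in $(\mu,\theta,z)$, since $\Phi$ is Lipschitz. Along a sequence converging to $(\mu,\nu,\theta,z)$, the values of $T$ stay bounded by \eqref{eq:disp}. Every limit point $y$ solves $F_{\nu^\theta}(y)=F_{\mu^\theta}(z)$, and so equals $T_{\mu,\theta}(z)$. Hence $T_{\mu,\theta}(z)$ is jointly continuous in $(\mu,\nu,\theta,z)$. By dominated convergence, $v$ is jointly continuous in $(x,\mu,\nu)$.
\end{proof}

Part~(a) of the next lemma uses the variation of \citet{JKO}. Part~(b) is the discrete variational inequality of \citet[Theorem~4.1.2]{AGS}, proved here for our functional.

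\begin{lemma}[One step of the scheme]\label{lem:step}
Let $\mu\in\cP(\Omega)$ and $h>0$. The functional $J=2h\cF+\W^2(\cdot,\mu)$ has a minimizer on $\cP(\Omega)$. Every minimizer $\mu^+$ has finite entropy and satisfies the following.
\begin{itemize}
\item[(a)] For $\varphi\in\cT$, with $C_\varphi=\frac12\sup_\Omega\|\nabla^2\varphi\|$,
\[
\Bigl|\int\varphi\dd(\mu^+-\mu)-hA_\varphi(\mu^+)\Bigr|\leq C_\varphi\W^2(\mu,\mu^+).
\]
\item[(b)] If $h\leq1/L$ and both $\mu$ and $\eta\in\cP(\Omega)$ have finite entropy, then
\[
\frac{\W^2(\mu^+,\eta)-\W^2(\mu,\eta)}{h}\leq2\bigl(\cF(\eta)-\cF(\mu^+)\bigr)+L\,\W^2(\mu^+,\eta).
\]
\end{itemize}
\end{lemma}

\begin{proof}
By (F1) and Proposition~\ref{prop:tangent}, $J$ is lower semicontinuous on a compact space. It is finite at the uniform measure. So minimizers exist and have finite entropy.

(a) Let $X\sim\mu$, $Y\sim\mu^+$ be optimal. Since $\nabla\varphi$ is tangent to $\partial\Omega$, its flow $(S_\varepsilon)_{\varepsilon\in\R}$ consists of diffeomorphisms of $\Omega$. Let $\eta_\varepsilon$ be the law of $Y_\varepsilon=S_\varepsilon(Y)=Y+\varepsilon\nabla\varphi(Y)+O(\varepsilon^2)$. Then
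\begin{align*}
\cH(\eta_\varepsilon)-\cH(\mu^+)&=-\E\log\det DS_\varepsilon(Y)=-\varepsilon\,\E\Delta\varphi(Y)+o(\varepsilon),\\
G(\eta_\varepsilon)-G(\mu^+)&\leq\E\ip{v(Y_\varepsilon,\eta_\varepsilon)}{Y-Y_\varepsilon}+O(\varepsilon^2)=-\varepsilon\,\E\ip{v(Y,\mu^+)}{\nabla\varphi(Y)}+o(\varepsilon),\\
\W^2(\eta_\varepsilon,\mu)-\W^2(\mu^+,\mu)&\leq\E|Y_\varepsilon-X|^2-\E|Y-X|^2=2\varepsilon\,\E\ip{Y-X}{\nabla\varphi(Y)}+o(\varepsilon).
\end{align*}
The first line is the change of variables formula. The second is \eqref{eq:tangent} for the pair $(Y_\varepsilon,Y)$, followed by the continuity of $v$. Since $J(\eta_\varepsilon)\geq J(\mu^+)$ for both signs of $\varepsilon$, we get
\[
\E\ip{Y-X}{\nabla\varphi(Y)}=hA_\varphi(\mu^+).
\]
The claim follows from $|\varphi(Y)-\varphi(X)-\ip{Y-X}{\nabla\varphi(Y)}|\leq C_\varphi|Y-X|^2$.

(b) Take $X,Y_0,Y_1$ from (F2) with $\eta_0=\mu^+$ and $\eta_1=\eta$. For $0<s<1$, set $Y_s=(1-s)Y_0+sY_1\sim\eta_s$ and $Q=\E|Y_1-Y_0|^2$. Apply \eqref{eq:tangent} to the pairs $(Y_s,Y_0)$ and $(Y_s,Y_1)$, and add with weights $1-s$ and $s$. The linear terms cancel, leaving
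\[
G(\eta_s)\leq(1-s)G(\mu^+)+sG(\eta)+\tfrac L2s(1-s)Q .
\]
Expanding the square gives
\[
\W^2(\eta_s,\mu)\leq\E|Y_s-X|^2=(1-s)\W^2(\mu^+,\mu)+s\W^2(\eta,\mu)-s(1-s)Q .
\]
Together with (F2), these yield
\[
J(\mu^+)\leq J(\eta_s)\leq(1-s)J(\mu^+)+sJ(\eta)-(1-Lh)s(1-s)Q .
\]
Subtract $(1-s)J(\mu^+)$, divide by $s$ and let $s\to0$, to get $J(\mu^+)+(1-Lh)Q\leq J(\eta)$. Since $Q\geq\W^2(\mu^+,\eta)$ and $J(\mu^+)\geq2h\cF(\mu^+)$, this implies (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Discrete trajectories exist by Lemma~\ref{lem:step}. From now on all step sizes are at most $1/L$.

\emph{Step (1): The jumps are small.} Let $\kappa_h=2h\cF(\mu^h_1)+\W^2(\mu^h_1,\mu_0)$ be the minimum value in the first step. For $k\geq1$, using $\mu^h_k$ as a competitor in \eqref{eq:jko} gives $\W^2(\mu^h_k,\mu^h_{k+1})\leq2h(\cF(\mu^h_k)-\cF(\mu^h_{k+1}))$. So $\cF(\mu^h_k)$ is nonincreasing in $k$, and since $\cF\geq0$,
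\begin{equation}\label{eq:jumps}
2h\cF(\mu^h_1)\leq\kappa_h,\qquad\sum_{k\geq0}\W^2(\mu^h_k,\mu^h_{k+1})\leq\kappa_h .
\end{equation}
If $\cH(\mu_0)<\infty$, then $\kappa_h\leq2h\cF(\mu_0)$. In general, for $h<1$, use as a competitor the law of $(1-\sqrt h)X+\sqrt h\,U$, where $X\sim\mu_0$ and $U$ is independent and uniform on $\Omega$. Its density is at most $h^{-d/2}/|\Omega|$, so $\kappa_h\leq8r^2h+\lambda dh\log(1/h)$. In all cases $\kappa_h\to0$.

\emph{Step (2): The trajectories converge.} We compare any two trajectories, with steps $h$ and $\tau$, by the method of \citet[Section~4.1]{AGS}. Put $\kappa=\kappa_h+\kappa_\tau$. Shift each trajectory by one step, so that all entropies are finite:
\[
a_t=\mu^h(t+h),\quad b_t=\mu^\tau(t+\tau),\quad f(t)=\cF(a_t),\quad g(t)=\cF(b_t),\quad w(s,u)=\W^2(a_s,b_u).
\]
Let $D(t)$ be the average of $w$ over the rectangle $R_t=[t,t+h]\times[t,t+\tau]$. The function $D$ is continuous and piecewise polynomial. Except at multiples of $h$ or $\tau$, its derivative is the average over $(s,u)\in R_t$ of
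\[
\frac{w(t+h,u)-w(t,u)}{h}+\frac{w(s,t+\tau)-w(s,t)}{\tau}.
\]
By Lemma~\ref{lem:step}(b), the first quotient is at most $2(g(u)-f(t+h))+Lw(t+h,u)$. Here $g(u)\leq g(t)$. Also $w(t+h,u)\leq2w(s,u)+2\kappa_h$, because $a_s$ and $a_{t+h}$ are at most one jump apart. Treating the second quotient in the same way and averaging, we find
\[
D'(t)\leq4L\bigl(D(t)+\kappa/2\bigr)+2\bigl(f(t)-f(t+h)\bigr)+2\bigl(g(t)-g(t+\tau)\bigr).
\]
The last two terms telescope: their integral over any interval $[0,t]$ is at most $2hf(0)+2\tau g(0)\leq\kappa$. Moreover $D(0)=\W^2(\mu^h_1,\mu^\tau_1)\leq2\kappa$. Gr\"onwall's lemma, applied to $D+\kappa/2$, gives $D(t)\leq4\kappa e^{4Lt}$.

For $(s,u)\in R_t$, at most two jumps separate $\mu^h(t)$ from $a_s$. Hence $\W^2(\mu^h(t),a_s)\leq2\kappa_h$ by \eqref{eq:jumps}, and likewise $\W^2(\mu^\tau(t),b_u)\leq2\kappa_\tau$. The triangle inequality, squared and averaged over $R_t$, gives
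\begin{equation}\label{eq:cauchy}
\W^2\bigl(\mu^h(t),\mu^\tau(t)\bigr)\leq3\bigl(2\kappa+D(t)\bigr)\leq18(\kappa_h+\kappa_\tau)e^{4Lt}.
\end{equation}
Since $\cP(\Omega)$ is complete, all trajectories converge to the same curve $(\mu_t)_{t\geq0}$, uniformly on bounded intervals. This curve starts at $\mu_0$. It is continuous, because $\W^2(\mu^h(s),\mu^h(t))\leq\kappa_h$ whenever $|s-t|\leq h$. Letting $\tau\to0$ in \eqref{eq:cauchy} gives the stated rate.

\emph{Step (3): The limit has densities.} Let $\eta$ be uniform on $\Omega$, so that $\cF(\eta)\leq2r^2$. For $n\geq2$, average Lemma~\ref{lem:step}(b) over the $n-1$ steps from $\mu^h_1$ to $\mu^h_n$. Since $\W^2\leq4r^2$ and $\cF(\mu^h_k)$ is nonincreasing,
\[
\cF(\mu^h_n)\leq2r^2\Bigl(1+L+\frac1{(n-1)h}\Bigr).
\]
For $t>0$, take $n=\lfloor t/h\rfloor$ and let $h\to0$. Lower semicontinuity gives $\cF(\mu_t)\leq2r^2(1+L+1/t)<\infty$, so $\mu_t$ has a density.

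\emph{Step (4): The limit solves the equation.} Sum Lemma~\ref{lem:step}(a) over the first $n=\lfloor t/h\rfloor$ steps. By \eqref{eq:jumps},
\[
\Bigl|\int\varphi\dd\bigl(\mu^h(t)-\mu_0\bigr)-\int_h^{(n+1)h}A_\varphi\bigl(\mu^h(s)\bigr)\dd s\Bigr|\leq C_\varphi\kappa_h .
\]
The field $v$ is uniformly continuous on the compact space $\Omega\times\cP(\Omega)$, so $A_\varphi$ is continuous and bounded. Dominated convergence gives \eqref{eq:weak}.

This covers time-dependent test functions as well. Let $\zeta\in C_c^\infty([0,\infty)\times\R^d)$ satisfy $\zeta(s,\cdot)\in\cT$ for all $s$. By \eqref{eq:weak}, the function $m(s,t)=\int\zeta(s,\cdot)\dd\mu_t$ has continuous partial derivatives. Integrating $\frac{\mathrm d}{\mathrm dt}m(t,t)$ over $[0,\infty)$ gives
\[
\int_0^\infty\!\!\int_\Omega\bigl(\partial_t\zeta+\ip{v(\cdot,\mu_t)}{\nabla\zeta}+\lambda\Delta\zeta\bigr)\rho_t\dd x\dd t=-\int_\Omega\zeta(0,\cdot)\dd\mu_0 .\qedhere
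\]
\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

For a point mass, the drift $v$ depends on the means of the smoothed projections of the target, whereas the fields \eqref{eq:printed} detect their medians. We choose a target for which these differ, and then perturb.

\begin{proof}
Let $e_1$ be a unit vector. Take first $\mu=\delta_0$ and the centered target $\nu_*=\frac23\delta_{-e_1/2}+\frac13\delta_{e_1}$. Then $T_{\mu,\theta}$ sends $\xi_\sigma$ to the centered measure $\nu_*^\theta$, so
\[
(\psi'_{\mu,\theta}*\xi_\sigma)(0)=\int\bigl(z-T_{\mu,\theta}(z)\bigr)\xi_\sigma(z)\dd z=0,
\qquad\text{and hence}\qquad v(0,\delta_0)=0 .
\]
On the other hand, with $c=\ip\theta{e_1}$,
\[
F_{\nu_*^\theta}(0)-\tfrac12=\tfrac23\bigl(\Phi(c/2)-\tfrac12\bigr)-\tfrac13\bigl(\Phi(c)-\tfrac12\bigr).
\]
The function $\Phi-\frac12$ is odd, and strictly concave on $[0,\infty)$. So for $c\neq0$ this quantity is nonzero and has the sign of $c$. It follows that $T_{\mu,\theta}^{-1}(0)=\Phi^{-1}(F_{\nu_*^\theta}(0))$ has the sign of $c$, and that $T_{\mu,\theta}(0)=F_{\nu_*^\theta}^{-1}(\frac12)$ has the opposite sign. For each of the four fields, therefore,
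\[
|\ip{\tilde v(0,\delta_0)}{e_1}|=\Bigl|\int_{\Sph}T_{\mu,\theta}^{\pm1}(0)\,\ip\theta{e_1}\dd\theta\Bigr|>0 .
\]

Fix a smooth $\varphi$, compactly supported in the interior of $\Omega$, with $\nabla\varphi(0)=e_1$. For general $\mu,\nu\in\cP(\Omega)$ set
\[
B(\mu,\nu)=\int\ip{v(\cdot,\mu)-\tilde v(\cdot,\mu)}{\nabla\varphi}\dd\mu ,
\]
where both fields are computed with the target $\nu$. We have shown that $B(\delta_0,\nu_*)\neq0$. The proof of Proposition~\ref{prop:tangent} shows that $v$ and $T$ are jointly continuous in all their arguments, including $\nu$. So is $T^{-1}$, by exchanging $\mu$ and $\nu$. Hence $B$ is continuous.

Choose $\mu_0$ uniform on a small ball around $0$, and $\nu$ close to $\nu_*$ with a smooth, strictly positive density, so that $B(\mu_0,\nu)\neq0$ for all four fields. By Theorem~\ref{thm:flow}, the only generalized minimizing movement scheme starting at $\mu_0$ is the continuous curve $(\mu_t)_{t\geq0}$, and it solves \eqref{eq:pde} with the drift $v$. Suppose that it also solves the equation with a drift $\tilde v$. Testing both equations against $\varphi$ and subtracting gives $B(\mu_t,\nu)=0$ for almost every $t>0$. Letting $t\to0$ contradicts $B(\mu_0,\nu)\neq0$.
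\end{proof}

\end{document}
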